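\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,|\,#2)}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sT}{\mathsf T}
\newcommand{\sm}{\mathsf m}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\ut}{{\underline t}}
\newcommand{\ur}{{\underline r}}

\title{Langevin Monte Carlo with Decaying Steps:\\ Optimal Exponents without Smoothness or Convexity}
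\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erdogdu and Hosseinzadeh showed that unadjusted Langevin Monte Carlo (LMC) reaches accuracy $\epsilon$ in KL-divergence in $\tO(\mathrm{poly}(d)\,\epsilon^{-1/\beta})$ steps, for dissipative potentials that are bounded perturbations of a degenerately convex function and have a $\beta$-H\"older gradient. We prove that if the step size decays linearly, the smoothness assumption can be deleted and the exponent $1/\beta$ replaced by $1/2$. For tails of order $|x|^\alpha$ with $\alpha\in(1,2]$, the last iterate is $\epsilon$-accurate after $\tO(d^{3/2}\epsilon^{-1/2})$ steps. We also prove that no deterministic schedule of bounded steps lowers either exponent.

If the gradient is H\"older continuous, even at large distances only, then $\tO(d^{3/\alpha-1}\epsilon^{-1/2})$ steps suffice. This improves the best known bound in both $d$ and $\epsilon$. For a constant step size the optimal exponent of $1/\epsilon$ is $1/(1+\beta)$. The main tool is a dimension-free commutator estimate, which shows that the leading self-interaction of a rough gradient drift cancels.
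\end{abstract}

\section{Introduction}
Let $\nu_*=e^{-f}$ be a probability density on $\R^d$. The LMC algorithm with step sizes $\eta_0,\dots,\eta_{N-1}$ is
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\eta_k\nabla f(x_k)+\sqrt{2\eta_k}\,Z_k,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. Write $\rho_k$ for the law of $x_k$. We ask how many steps are needed for $\KL{\rho_N}{\nu_*}\le\epsilon$.

Erdogdu and Hosseinzadeh \cite{EH} studied this question for potentials of growth order $\alpha\in[1,2]$ that lie at bounded distance from a convex function with curvature of order at least $|x|^{-\theta}$. For a $\beta$-H\"older gradient, their main theorem gives
\begin{equation}\label{eq:EH}
N=\tO\big(d^{\frac1\beta+(1+\frac1\beta)\frac\theta\alpha}\,\epsilon^{-\frac1\beta}\big).
\end{equation}
Chewi et al.\ \cite{CELSZ} later replaced the first $1/\beta$ in the exponent of $d$ by $1$. Both bounds blow up as $\beta\downarrow0$, which suggests that smoothness governs the cost of accuracy. We show that it does not.

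A rough gradient causes two kinds of error. First, the last Gaussian increment erases the features of $\nu_*$ that are finer than $\sqrt{\eta_{N-1}}$. Fine features equilibrate quickly, so short steps at the end of the run restore them. Second, the small-scale error in the density is correlated with the rough drift, and this can move mass over long distances. A direct estimate bounds the resulting velocity by $\sqrt\eta$. We prove that for a gradient drift it is of order $\eta$, up to logarithms. Without convexity a velocity of this order does occur, and it is responsible for the factor $d^{3/2}$.

We prove the following.
\begin{itemize}
\item Under the assumptions of \cite{EH} other than smoothness, linearly decaying steps give $N=\tO(d^{3(\vartheta+2\zeta)/(2\alpha)}\epsilon^{-1/2})$. Here $\vartheta=\min\{\theta,2\}$ and $\zeta$ is the growth order of the gradient. The potential may be non-convex, and its gradient may be unbounded and discontinuous.
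\item If the smoothness assumption is kept, then $N=\tO(d^{\frac12+\frac{3\vartheta}{2\alpha}}\epsilon^{-1/2})$, with a further gain when $\beta<1/2$.
\item With a constant step, as in \cite{EH}, the exponent of $1/\epsilon$ drops from $1/\beta$ to $1/(1+\beta)$. This covers $\beta=0$ and all later iterates, two cases left open there.
\item We give matching lower bounds for the exponents $1/2$ and $1/(1+\beta)$ of $1/\epsilon$, and for the exponent $3/2$ of $d$ in the class without smoothness.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results, and Sections~\ref{sec:impl} and~\ref{sec:appl} give consequences and examples. The proofs occupy Sections~\ref{sec:prelim}--\ref{sec:lower}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Ball_R$ for the centered ball of radius $R$. The positive constants $c,C$ may change from line to line. They depend only on the parameters in the assumptions, which we treat as independent of $d$, as in \cite{EH}. The notation $\tO$ hides such constants and powers of $\log(4d/\epsilon)$. A probability measure $\pi$ satisfies $\mathrm{LSI}(T)$ if $\mathrm{Ent}_\pi(u^2)\le2T\int|\nabla u|^2d\pi$ for all smooth $u$.

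\section{Related Work}\label{sec:related}
Vempala and Wibisono \cite{VW} proved the rate $\tO(d/\epsilon)$ for smooth potentials under a log-Sobolev inequality. Weak smoothness and heavier tails were treated in \cite{EH,NDC,CELSZ}. Non-smooth potentials were studied under convexity or semiconvexity in \cite{DMM,Leh,JLMS}. Decreasing step sizes were analyzed in \cite{DM,PP}, and for H\"older drifts in \cite{LWX}.

The exponent $1/2$ in KL-divergence corresponds to a method of first order. Mou et al.\ \cite{MFWB} obtained it for potentials with a Lipschitz Hessian. Pedrotti and Whalley \cite{PW} recently proved a first-order $W_2$ bound, with dimension factor $\sqrt d$, for strongly convex potentials with a Lipschitz gradient. Xin and Zhang \cite{XZ} proved a nearly first-order $W_2$ bound for a Moreau--Yosida variant of LMC on strongly convex composite potentials. Samplers with a rejection step can have polylogarithmic dependence on $1/\epsilon$ \cite{FYC}; our subject is the iteration \eqref{eq:lmc}.

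For the Euler scheme on a finite time interval, Bencheikh and Jourdain \cite{BJ} proved order $1/2$ in total variation for bounded measurable drifts. They obtained order one, up to a logarithm, when the divergence of the drift is sufficiently integrable. Holland \cite{Hol} proved weak order almost $(1+\beta)/2$ for H\"older drifts. Like \cite{BJ}, we compare mild equations for densities, but we assume nothing about $\Delta f$.

Several other ingredients are borrowed. The quadratic confinement outside a ball comes from \cite{TV,EH}, and the exponential Lyapunov function from \cite{DM}. The commutator estimate adapts the semigroup interpolation of Ambrosio and Trevisan \cite{AT}. We also use the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. Linear decay is known to be optimal for the last iterate of the subgradient method \cite{ZG}. The lower bound in $d$ is built on the ratchet effect of B\"uttiker and Landauer \cite{But,Lan}.

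\subsection{Comparison}
Table~\ref{tab} lists the bounds that apply to the class of \cite{EH}. The second row is \cite[Theorem~8]{CELSZ} with an initial R\'enyi divergence of order $d$, and it is the best earlier bound we know for this class. The third and fourth rows have strictly smaller exponents of both $d$ and $1/\epsilon$, for all $\alpha,\theta$ and $\beta\in(0,1]$. The result of \cite{CELSZ} also covers R\'enyi divergences and needs no dissipativity; we do not pursue these extensions.

\begin{table}[h]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}\toprule
Work&Gradient&Steps&$N$, up to logarithms\\\midrule
\cite{EH}&$\beta$-H\"older&constant&$d^{\frac1\beta+(1+\frac1\beta)\frac\theta\alpha}\epsilon^{-1/\beta}$\\
\cite{CELSZ}&$\beta$-H\"older&constant&$d^{1+(1+\frac1\beta)\frac\theta\alpha}\epsilon^{-1/\beta}$\\
Corollary~\ref{cor:const}&$\beta$-H\"older&constant&$d^{\frac\vartheta\alpha}(d^\beta/\epsilon)^{\frac1{1+\beta}}+d^{\omega_\beta+\frac{3\vartheta}{2\alpha}}\epsilon^{-1/2}$\\
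Theorem~\ref{thm:main}&$\beta$-H\"older at large scales&linear decay&$d^{\omega_\beta+\frac{3\vartheta}{2\alpha}}\epsilon^{-1/2}$\\
Theorem~\ref{thm:main}&no continuity&linear decay&$d^{\frac{3\zeta}\alpha+\frac{3\vartheta}{2\alpha}}\epsilon^{-1/2}$\\\bottomrule
\end{tabular}
\caption{Steps to reach KL-divergence $\epsilon$. Here $\vartheta=\min\{\theta,2\}$ and $\omega_\beta=\min\{\frac12,\frac{3\beta}{2+2\beta}\}$.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}
Throughout, $f$ is locally Lipschitz, and conditions on $\nabla f$ are imposed where it exists. All iterates have densities, so \eqref{eq:lmc} is well defined. The first two assumptions are those of \cite{EH}, slightly relaxed.

\begin{assumption}[Degenerate convexity]\label{as:conv}
There is a convex $\tilde f$ with $\sup|f-\tilde f|\le\xi$ and, in the sense of distributions, $\nabla^2\tilde f(x)\succeq\mu(1+|x|^2/4)^{-\theta/2}I_d$, where $\mu>0$ and $\theta\ge0$. We allow $\theta=\infty$, meaning that $\tilde f$ is only convex. Set $\vartheta=\min\{\theta,2\}$.
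\end{assumption}

\begin{assumption}[Dissipativity and gradient growth]\label{as:diss}
For some $\alpha\in[1,2]$, $\zeta\in[0,\alpha/2]$ and $a,b,M>0$,
\[
x\cdot\nabla f(x)\ge a|x|^\alpha-b,\qquad|\nabla f(x)|\le M(1+|x|^\zeta).
\]
\end{assumption}

We require of the initial law that, for some $c_0,C_0>0$,
\begin{equation}\label{eq:init}
\sup\rho_0\le e^{C_0d},\qquad\E e^{c_0|x_0|}\le\exp(C_0d^{1/\alpha}).
\end{equation}
This holds for the Gaussian initialization from which \eqref{eq:EH} is derived. The moment condition persists along the chain.

\begin{proposition}\label{prop:mom}
Suppose that Assumption~\ref{as:diss} and the second part of \eqref{eq:init} hold, and that all $\eta_k\le\eta_*:=\min\{\frac12,\frac a{2M^2}\}$. Then $\sup_k\E e^{c|x_k|}$ and $\int e^{c|x|}d\nu_*$ are at most $\exp(Cd^{1/\alpha})$.
\end{proposition}

The next assumption is optional. It is implied by the H\"older condition of \cite{EH}, but it allows $\nabla f$ to be discontinuous.

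\begin{assumption}[Smoothness at large scales]\label{as:smooth}
For some $\beta\in[0,1]$ and $L>0$, we have $|\nabla f(x)-\nabla f(y)|\le L(1+|x-y|^\beta)$.
\end{assumption}

Call $\omega$ \emph{admissible} if $\omega=3\zeta/\alpha$, or if Assumption~\ref{as:smooth} holds and
\[
\omega=\omega_\beta:=\min\Big\{\frac12,\frac{3\beta}{2+2\beta}\Big\}.
\]
In the region that the chain visits, $f$ is the sum of a smooth function and a Lipschitz function.

\begin{proposition}\label{prop:loc}
Let Assumptions~\ref{as:conv} and~\ref{as:diss} hold, let $\omega$ be admissible, and let $R\ge1$. There is a potential $V=F+\phi$, equal to $f$ on $\Ball_R$, such that $\pi\propto e^{-V}$ satisfies $\mathrm{LSI}(CR^\vartheta)$, $\nabla F$ is $K$-Lipschitz, $\phi$ is $g$-Lipschitz, and
\[
g^2\ge\max\{1,K\},\qquad g^3+gKR^{\alpha/2}\le CR^{\alpha\omega}.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:conv} and~\ref{as:diss} and \eqref{eq:init} hold, and let $\omega$ be admissible. There are constants $A,c,C$ with the following property. For $\epsilon\in(0,1]$ put $R=Ad^{1/\alpha}\log(4d/\epsilon)$ and
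\begin{equation}\label{eq:param}
\eta=\frac{c\sqrt\epsilon}{R^{\alpha\omega+\vartheta/2}\log^5(R/\epsilon)},\qquad N=\Big\lceil\frac{CR^\vartheta\log(R/\epsilon)}\eta\Big\rceil .
\end{equation}
Then LMC with $\eta_k=\eta(1-k/N)$ satisfies $\KL{\rho_N}{\nu_*}\le\epsilon$. The number of steps is
\[
N=\tO\big(d^{\,\omega+\frac{3\vartheta}{2\alpha}}\,\epsilon^{-1/2}\big).
\]
\end{theorem}

Tails of order $|x|^\alpha$ with $\alpha\in(1,2]$ correspond to $\theta=2-\alpha$ and $\zeta=\alpha-1$. The bound is then $\tO(d^{3/2}\epsilon^{-1/2})$ without any smoothness. Under Assumption~\ref{as:smooth} it is also at most $\tO(d^{3/\alpha-1}\epsilon^{-1/2})$. The same proof handles constant steps.

\begin{corollary}\label{cor:const}
Let Assumptions~\ref{as:conv} and~\ref{as:diss} and \eqref{eq:init} hold, and suppose that $|\nabla f(x)-\nabla f(y)|\le L|x-y|^\beta$ with $\beta\in[0,1]$. For $\epsilon\in(0,1]$ there is a constant step size for which $\KL{\rho_k}{\nu_*}\le\epsilon$ for all $k\ge N$, where
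\[
N=\tO\big(d^{\frac\vartheta\alpha+\frac\beta{1+\beta}}\epsilon^{-\frac1{1+\beta}}+d^{\,\omega_\beta+\frac{3\vartheta}{2\alpha}}\epsilon^{-1/2}\big).
\]
\end{corollary}

In the lower bounds, a \emph{schedule} is any deterministic sequence with $0<\eta_k\le\eta_*$. It may depend on $d$, $\epsilon$ and the parameters of the class. All initial laws below satisfy \eqref{eq:init}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $\alpha\in(1,2]$. For all large $d$ there are a Gaussian $\rho_0$ and a family of potentials satisfying Assumptions~\ref{as:conv} and~\ref{as:diss}, with $\theta=2-\alpha$, $\zeta=\alpha-1$ and constants depending only on $\alpha$, such that every schedule achieving $\KL{\rho_N}{\nu_*}\le1$ on the whole family has $N\ge cd^{3/2}/\log^9d$.
\item[(ii)] Let $\alpha\in[1,2]$, $d=1$, $f=f_\alpha:=(1+x^2)^{\alpha/2}+\mathrm{const}$, and $\rho_0=e^{-f_\alpha}*\mathcal N(0,1)$. Every schedule has $\KL{\rho_N}{\nu_*}\ge c(N+1)^{-2}$.
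\item[(iii)] Keep this $\rho_0$, and let $\beta\in[\alpha-1,1]$ with $\beta>0$. For each small $\epsilon$ there is a potential on $\R$ satisfying the hypotheses of Corollary~\ref{cor:const}, with constants independent of $\epsilon$, for which every constant schedule reaching accuracy $\epsilon$ has $N\ge c\epsilon^{-1/(1+\beta)}/\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

By (i) and (ii), a bound $\tO(d^p\epsilon^{-q})$ for tails of order $|x|^\alpha$ without smoothness must have $p\ge3/2$ and $q\ge1/2$. Theorem~\ref{thm:main} attains both values at once. By (iii), constant steps cannot do so.

\section{Further Implications}\label{sec:impl}
\subsection{Other probability metrics}
The Cauchy--Schwarz inequality and the bound $\int(\sqrt\rho-\sqrt{\nu_*})^2\le\KL\rho{\nu_*}$ give
\begin{equation}\label{eq:hell}
\int|u|\,|\rho-\nu_*|\le\Big(2\,\KL\rho{\nu_*}\int u^2(\rho+\nu_*)\Big)^{1/2}.
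\end{equation}
Taking $u=1$, accuracy $\epsilon$ in total variation costs $\tO(d^{\omega+3\vartheta/(2\alpha)}\epsilon^{-1})$ steps. Taking $u=|x|^\alpha$ and using Proposition~\ref{prop:mom} and \cite[Theorem~6.15]{Vil}, we get $W_\alpha^\alpha\le2\int|x|^\alpha|\rho_N-\nu_*|\le Cd\sqrt{\KL{\rho_N}{\nu_*}}$. So accuracy $\epsilon$ in $W_\alpha$ costs $\tO(d^{1+\omega+3\vartheta/(2\alpha)}\epsilon^{-\alpha})$ steps. The corresponding powers in \cite{EH} are $\epsilon^{-2/\beta}$ and $\epsilon^{-2\alpha/\beta}$.

\subsection{Quadratic growth}
For $\theta=0$, $\alpha=2$ and $\beta=1$, Theorem~\ref{thm:main} gives $\tO(\sqrt{d/\epsilon})$, which is jointly optimal. Indeed, take $f=|x|^2+\mathrm{const}$ and $\rho_0=\mathcal N(0,I_d)$. Then $\rho_k=\mathcal N(0,\frac{1+e_k}2I_d)$, where $e_0=1$ and $e_{k+1}=(1-2\eta_k)^2e_k+4\eta_k^2\ge e_k/(1+e_k)$. Hence $e_N\ge1/(N+1)$, and the KL-divergence is at least $cd/(N+1)^2$.

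\section{Applications}\label{sec:appl}
\textbf{Example 1 (Subquadratic tails).} For $f=|x|^\alpha+10\cos|x|+\mathrm{const}$ with $\alpha\in(1,2)$ we have $\beta=\alpha-1$, so $N=\tO(d^{\min\{3/(2\alpha),\,3/\alpha-1\}}\epsilon^{-1/2})$. At $\alpha=3/2$ this is $d/\sqrt\epsilon$, compared with $d^3/\epsilon^2$ in \cite{EH} and $d^2/\epsilon^2$ in \cite{CELSZ}.

\medskip\noindent\textbf{Example 2 (Linear tails).} The potential $|x|+\frac12\cos|x|$ has a discontinuous gradient and is covered by neither paper. With $\alpha=1$, $\zeta=0$ and $\theta=\infty$ we get $N=\tO(d^3\epsilon^{-1/2})$. The same bound holds for $\sqrt{1+|x|^2}$, for which those papers give $d^5/\epsilon$ and $d^4/\epsilon$.

\medskip\noindent\textbf{Example 3 (Bridge and Lasso regression).} Let $f=|y-\mathsf Xx|^2+\sum_i|x_i|^q+\mathrm{const}$ with $\mathsf X^\top\mathsf X\succ0$. For fixed data and any $q\in[1,2]$ we get $N=\tO(\epsilon^{-1/2})$. The rate in \cite{EH} is $\epsilon^{-1/(q-1)}$.

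\section{Moment Bounds and Localization}\label{sec:prelim}
\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Let $x'$ be the result of a step of size $\eta\le\eta_*$ from $x$. Assumption~\ref{as:diss} gives $\E|x'|^2\le|x|^2+\eta(Cd-a|x|^\alpha)$. Put $\psi(x)=\sqrt{d+|x|^2}$. By concavity,
\[
\E\psi(x')-\psi(x)\le\eta\,\frac{Cd-a|x|^\alpha}{2\psi(x)}.
\]
The right side is at most $-a\eta/6$ for $|x|\ge R_0:=Cd^{1/\alpha}$, and at most $C\eta\sqrt d$ everywhere. Since $\psi$ is $1$-Lipschitz, Gaussian concentration gives $\E e^{c\psi(x')}\le e^{c\E\psi(x')+c^2\eta}$. With $c=\min\{c_0,a/12\}$ we obtain
\[
\E e^{c\psi(x')}\le e^{-c^2\eta}e^{c\psi(x)}+(1-e^{-c^2\eta})e^{CR_0},
\]
and the first claim follows by induction. Along almost every ray, the radial density of $\nu_*$ has logarithmic derivative at most $(d+b)/r-ar^{\alpha-1}\le-a/2$ for $r\ge R_0$. Thus $\nu_*(|x|>R_0+t)\le e^{-at/2}$, which gives the second claim.
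\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Put $\kappa=R^{-\vartheta}$ and $w(x)=\kappa(|x|-R)_+^2$. Then $0\preceq\nabla^2w\preceq2\kappa I_d$, and $\nabla^2w\succeq\kappa I_d$ outside $\Ball_{2R}$. Let $\bar f$ be any convex function equal to $\tilde f$ on $\Ball_{3R}$. If $\theta\le2$, then $\bar f+w$ is $c\kappa$-strongly convex. If $\theta>2$, this holds after adding the bounded function $c\chi(|x|/R)$, where $\chi$ is smooth, compactly supported and equal to $r^2$ on $[0,3]$. By the Bakry--\'Emery and Holley--Stroock criteria \cite{BGL}, every potential within $\xi$ of $\bar f+w$ defines a measure satisfying $\mathrm{LSI}(CR^\vartheta)$.

Both $f$ and $\tilde f$ are $G$-Lipschitz on $\Ball_{3R}$ with $G=CR^\zeta$. For $\tilde f$, this is because convexity bounds a directional derivative by an increment over unit length. Comparing $G$ with the strong convexity of $\tilde f$ on that ball gives $\kappa\le CR^{\zeta-1}$ when $\theta\le2$, and this is trivial when $\theta>2$. Under Assumption~\ref{as:smooth} the same argument gives $\kappa\le CR^{\beta-1}$.

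\emph{Case $\omega=3\zeta/\alpha$.} Take $F=w$ and $\phi(x)=\inf_{y\in\Ball_{3R}}\{f(y)+G|x-y|\}$, and define $\bar f$ from $\tilde f$ by the same formula. Then $|\phi-\bar f|\le\xi$. We may take $K=2\kappa$ and $g=CR^\zeta$, and $KR^{\alpha/2}\le Cg$.

\emph{Case $\omega=\omega_\beta$.} For $1\le r\le R$ let $F_0$ be given by Lemma~\ref{lem:insert}. Take $F=F_0+w$, $\phi=f-F_0$ and $\bar f=\tilde f$. We may take $K=Cr^{\beta-1}$ and $g=Cr^\beta$. The choice $r=1$ gives the exponent $1/2$, and $r=R^{\alpha/(2+2\beta)}$ gives $3\beta/(2+2\beta)$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}
We first prove a dimension-free $\chi^2$ bound for a clipped version of LMC, and transfer it to \eqref{eq:lmc} in Section~\ref{sec:transfer}. Until then all constants are universal.

\subsection{A normalized problem}
Let $V=F+\phi$, where $\nabla F$ and $\phi$ are $1$-Lipschitz, and put $p=\nabla\phi$. Suppose that $\pi=e^{-V}$ is a probability density satisfying $\mathrm{LSI}(\sT)$ with $\sT\ge1$. Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\|u\|_1=\|u\|+\|\nabla u\|$.

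Fix $\Gamma\ge1$, $h\le1/\Gamma$, and a grid $0=t_0<\dots<t_N$ with steps $h_k=t_{k+1}-t_k\le h$. Let $\ut$ be the last grid time not exceeding $t$. The grid is \emph{graded at $t_j$} if $h_k^2\le h^2(t_j-t_k)$ for all $k<j$. Let $D(x,y)$ be the projection of $\nabla F(y)-\nabla F(x)$ onto the ball of radius $\Gamma\sqrt h\le\sqrt\Gamma$. Consider
\begin{equation}\label{eq:clip}
dX_t=\big[-\nabla F(X_t)+D(X_\ut,X_t)-p(X_\ut)\big]dt+\sqrt2\,dB_t.
\end{equation}
While the projection is inactive, this is the usual interpolation of LMC for $V$. Let $v_t$ be the density of $X_t$ relative to $\pi$. For a standard Gaussian $Z$, put
\[
\ell=\log(e/h),\qquad\varpi^2=\operatorname*{ess\,sup}_x\E|p(x+\sqrt hZ)-p(x)|^2\le4 .
\]

\begin{theorem}\label{thm:core}
Let $\delta=\ell^5h\Gamma\sqrt\sT$. If $\delta\le c$ and $t_N\ge C\sT\big(\ell+\log(2+\log\|v_0\|)\big)$, then
\[
\|v_{t_N}-1\|\le C\delta+C\ell\varpi\sqrt h .
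\]
If the grid is graded at $t_N$, the last term can be omitted.
\end{theorem}

We may assume that $\nabla^2F$ and $p$ are smooth with bounded derivatives of all orders. Indeed, convolve $F$ and $\phi$ with an even mollifier. This increases neither the Lipschitz constants nor $\varpi$. In the limit, $V$ and $\nabla F$ converge uniformly, and $p$ converges boundedly almost everywhere. So the log-Sobolev constants converge, the laws of \eqref{eq:clip} converge in total variation by Girsanov's theorem, and we conclude by lower semicontinuity of the $\chi^2$-divergence.

\subsection{Semigroup estimates}
Define
\[
\cL=\Delta-\nabla V\cdot\nabla,\qquad\cB=p\cdot\nabla,\qquad\cA=\cL+\cB=\Delta-\nabla F\cdot\nabla,\qquad[u]=\|\nabla u\|+\|\cL u\|.
\]
Let $S_t=e^{t\cL}$ and $P_t=e^{t\cA}$, acting componentwise on vector fields. Let $\vec P_t$ be the semigroup on vector fields generated by $\cA-\nabla^2F$, so that $\nabla P_t=\vec P_t\nabla$. Adjoints are taken in $L^2(\pi)$. The operator $\cL$ is self-adjoint, with core $C_c^\infty$.

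Let $(Y_t)$ be the stationary reversible diffusion with generator $\cL$. The spectral theorem gives
\begin{equation}\label{eq:spec}
\begin{gathered}
\|\nabla S_t\|\le t^{-1/2},\qquad\|\cL S_t\|\le t^{-1},\qquad\|\nabla S_t\nabla^*\|\le t^{-1},\\
\|\nabla S_tu\|\le\|\nabla u\|,\qquad\E|u(Y_t)-u(Y_0)|^2\le2t\|\nabla u\|^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:semi}
Let $0<t\le10$.
\begin{enumerate}
\item[(a)] Each $O\in\{P,P^*,\vec P\}$ is an analytic semigroup. For $|\arg z|\le\pi/6$ and $0<|z|\le10$, we have $\|O_z\|+|z|^{1/2}\|\nabla O_z\|+|z|\|\partial_zO_z\|\le C$.
\item[(b)] $\|\nabla u\|_1\le C[u]$. In particular $\|\nabla P_tw\|_1\le C\|w\|/t$.
\item[(c)] $|\nabla P_tp|\le Ct^{-1/2}$ pointwise, and $\mathrm{Var}(\psi(Y_t)\mid Y_0)\le Ct$ for every $1$-Lipschitz $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The quadratic form of minus the generator differs from $\|\nabla w\|^2$ by at most $\|\nabla w\|\|w\|+\|w\|^2$. After adding $C\|w\|^2$, its real part dominates $\frac34\|\nabla w\|^2$ and three times the modulus of its imaginary part. Hence $e^{-Cz}O_z$ is an analytic contraction semigroup for $|\arg z|<\pi/3$ \cite[Chapter~IX]{Kato}. Cauchy's estimate bounds $\partial_zO_z$, and evaluating the form at $O_zw$ bounds the gradient.

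(b) Let $u\in C_c^\infty$ and $U=\nabla u$. Bochner's formula reads $\|\cL u\|^2=\|\nabla^2u\|^2+\ip U{\nabla^2V\,U}$. Integration by parts gives $\ip U{\nabla^2\phi\,U}=-\ip{\cL u}{p\cdot U}-\ip p{\nabla^2u\,U}$. Therefore
\[
\|\nabla^2u\|^2\le\|\cL u\|^2+\|U\|^2+\|\cL u\|\|U\|+\|\nabla^2u\|\|U\|.
\]

(c) The generator $\cA$ has curvature at least $-1$. The local Poincar\'e inequalities \cite[Theorem~4.7.2]{BGL} give $ct|\nabla P_t\psi|^2\le P_t\psi^2-(P_t\psi)^2\le CtP_t|\nabla\psi|^2$. Summing the first over the components of $p$ proves the first claim. Under synchronous coupling, the diffusions generated by $\cL$ and $\cA$ stay within $te^t$ of each other, so the second inequality proves the second claim.
\end{proof}

\subsection{The commutator estimate}
The self-interaction of the rough drift over a time $r$ is
\[
\cT_r(v,u)=\ip v{\cB P_r\cB u}.
\]
Lemma~\ref{lem:semi}(a) gives, also for complex times in the sector,
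\begin{equation}\label{eq:Tcrude}
|\cT_z(v,u)|\le C|z|^{-1/2}\|v\|\|\nabla u\|.
\end{equation}
A Riemann sum for such a singular kernel has an error of order $\sqrt h$. The next lemma removes the singularity, using that $p$ is a gradient.

\begin{lemma}\label{lem:comm}
For $0<r\le10$, we have $|\cT_r(v,u)|\le C\|v\|_1[u]$.
\end{lemma}
\begin{proof}
By density, take $v,u\in C_c^\infty$, and let $U=\nabla u$. Duhamel's formula gives
\[
\|\nabla P_rw-P_r\nabla w\|=\Big\|\int_0^rP_{r-s}(\nabla^2F\,\nabla P_sw)\,ds\Big\|\le C\|w\|.
\]
Since $\nabla p$ is symmetric, $\nabla(p\cdot U)=(U\cdot\nabla)p+\nabla^2u\,p$. So, up to an error $C\|v\|[u]$, the quantity $\cT_r(v,u)$ equals $G(r)$, where
\[
G(s)=\ip{\sa_s}{(U\cdot\nabla)\sfb_s},\qquad\sa_s=P_s^*(vp),\qquad\sfb_s=P_{r-s}p.
\]

\emph{From $s=r$ to $s=r/2$.} The operator $\cA$ is symmetric for $\pi_F=e^{-F}dx$, so $\hat\sa=e^{-\phi}\sa$ solves $\partial_s\hat\sa=\cA\hat\sa$. In the next two displays we sum over the components of $\hat\sa$ and $\sfb$. Integrating by parts on the support of $u$,
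\begin{align*}
G'(s)&=\int\big[\cA\hat\sa\;U\cdot\nabla\sfb+\cA\sfb\;U\cdot\nabla\hat\sa+\hat\sa\,\cA\sfb\,\cA u\big]d\pi_F\\
&=\int\big[-2\nabla\hat\sa\cdot\nabla^2u\,\nabla\sfb+\cA u\,(\nabla\hat\sa\cdot\nabla\sfb+\hat\sa\,\cA\sfb)\big]d\pi_F .
\end{align*}
We have no dimension-free pointwise bound on $\cA\sfb$. To remove it, add $G_1(s)=\int\hat\sa\,\sfb\,\cA u\,d\pi_F$, which is bounded by $C\|v\|[u]$:
\[
(G+G_1)'(s)=\int\big[-2\nabla\hat\sa\cdot\nabla^2u\,\nabla\sfb+\cA u\,(\nabla\hat\sa\cdot\nabla\sfb+\sfb\,\partial_s\hat\sa)\big]d\pi_F .
\]
Lemma~\ref{lem:semi} gives $\|e^\phi\nabla\hat\sa_s\|\le Cs^{-1/2}\|v\|$ and $\|e^\phi\partial_s\hat\sa_s\|\le Cs^{-1}\|v\|$. Pointwise, $|\sfb_s|\le1$ and $|\nabla\sfb_s|\le C(r-s)^{-1/2}$. Hence
\[
|G(r)-G(r/2)|\le C\|v\|[u]\Big(1+\int_{r/2}^r\Big(\frac1{\sqrt{s(r-s)}}+\frac1s\Big)ds\Big)\le C\|v\|[u].
\]

\emph{At $s=r/2$.} Here $\sfb_s=P_sp$. The identity $P_s-S_s=\int_0^sS_{s-t}\cB P_t\,dt$ gives $\|P_s^*-S_s\|\le C\sqrt s$, and $|P_sp-S_sp|\le C\sqrt s$ pointwise. By \eqref{eq:spec}, $\|S_s(vp)-vS_sp\|\le\sqrt{2s}\|\nabla v\|$. Thus $\|\sa_s-v\sfb_s\|\le C\sqrt s\|v\|_1$. Up to an error $C\|v\|_1\|U\|$, the value $G(r/2)$ therefore equals
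\[
\tfrac12\ip v{U\cdot\nabla|\sfb_s|^2}=-\tfrac12\ip{\nabla v\cdot U+v\,\cL u}{|\sfb_s|^2},
\]
which is at most $\|v\|_1[u]$ in absolute value.
\end{proof}

\subsection{Single step bounds}
The drift of \eqref{eq:clip} is $-\nabla V(X_t)+e_t$, where
\[
e_t=D(X_\ut,X_t)+p(X_t)-p(X_\ut),\qquad|e_t|\le3\sqrt\Gamma .
\]
Consider the path over a time $s$, given its position at an initial grid time. By Girsanov's theorem, its law has a density $\mathcal Z_s$ with respect to that of $Y$, and
\begin{equation}\label{eq:girs}
\E[\mathcal Z_s\mid Y_0]=1,\qquad\E[\mathcal Z_s^q\mid Y_0]\le e^{9q(q-1)\Gamma s/4}\quad(q\ge1).
\end{equation}
Within one step, the transition operator $Q_sU=\E[\mathcal Z_sU(Y_s)\mid Y_0=\cdot\,]$ thus satisfies $|Q_sU|^2\le CS_s|U|^2$. So $\|Q_s\|\le C$ and $\|v_t\|\le C\|v_\ut\|$.

Fix grid times $4/\Gamma\le t_i<t_j$, and put
\[
\sm=\max\{\|v_{t_k}\|:\ t_i-4/\Gamma\le t_k<t_j\}.
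\]
In the next three lemmas, $t$ is any time with $t_i-2/\Gamma\le\ut<t_j$.

\begin{lemma}\label{lem:split}
We can write $v_\ut=v'+v''$ with $\|v'\|\le C\sm$, $\|\nabla v'\|\le C\ell\sqrt\Gamma\sm$ and $\|v''\|\le Ch\sqrt\Gamma\sm$.
\end{lemma}
\begin{proof}
Define $J_r$ by $\ip{J_r}U=\E[e_r\cdot U(X_r)]$. Then $\|J_r\|\le3\sqrt\Gamma\|v_r\|$. It\^o's formula gives
\[
v_\ut=S_{1/\Gamma}v_{\ut-1/\Gamma}+\int_0^{1/\Gamma}S_r\nabla^*J_{\ut-r}\,dr.
\]
Let $v''$ be the integral over $r\le h^2$, and apply \eqref{eq:spec}.
\end{proof}

\begin{lemma}\label{lem:diff}
For $0<r\le3$ and $0\le s\le h$,
\begin{align*}
|\cT_r(v_\ut,u)|&\le C\ell\sqrt\Gamma\sm[u]\,(1+hr^{-1/2}),\\
|(\cT_{r+s}-\cT_r)(v_\ut,u)|&\le C\ell^2\sqrt\Gamma\sm[u]\,k(r),
\end{align*}
where $k(r)=\min\{\sqrt{h/r},h/r\}$ is decreasing and $\int_0^3k\le Ch\ell$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:comm} to $v'$ and \eqref{eq:Tcrude} to $v''$. This gives the first bound for all $r\le10$, and hence the second for $r\le h$. For $h\le r\le4$, apply Lemma~\ref{lem:analytic} on the disc $|z-r|\le r/2$, with $M_0=C\ell\sqrt\Gamma\sm[u]$ and, by \eqref{eq:Tcrude}, $M_1=M_0h^{-1/2}$. It gives $|\partial_r\cT_r|\le C\ell M_0/r$.
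\end{proof}

With $s=t-\ut$, define a remainder $\cR_t$ on vector fields by
\begin{equation}\label{eq:Rdef}
\E\big[(D(X_\ut,X_t)-p(X_\ut))\cdot U(X_t)\big]=-\ip{v_\ut\,p}{\vec P_sU}+\cR_t(U).
\end{equation}

\begin{lemma}\label{lem:rem}
We have $|\cR_t(U)|\le C\sm\min\{\sqrt\Gamma\|U\|,\ \ell h\Gamma\|U\|_1\}$.
\end{lemma}
\begin{proof}
Abbreviate $D=D(Y_0,Y_s)$ and $U_r=U(Y_r)$. Then
\[
\cR_t(U)=\ip{v_\ut\,p}{(\vec P_s-Q_s)U}+\Xi(v_\ut),\qquad\Xi(v):=\E[v(Y_0)\mathcal Z_s\,D\cdot U_s].
\]
By Cauchy--Schwarz, $|\Xi(v)|\le C\sqrt\Gamma\|v\|\|U\|$. This proves the first bound, and also gives $|\Xi(v'')|\le Ch\Gamma\sm\|U\|$.

Duhamel's formula gives $\|(\vec P_s-S_s)U\|\le Ch\|U\|_1$. It\^o's formula gives
\[
|(Q_s-S_s)U|\le3\sqrt\Gamma\int_0^sQ_r|\nabla S_{s-r}U|\,dr,
\]
and the right side has norm at most $Ch\sqrt\Gamma\|\nabla U\|$.

It remains to bound $\Xi(v')$. For this we estimate $\Xi(v)$ for $v\in C_c^\infty$. The map $D$ is $1$-Lipschitz in each argument. So Lemma~\ref{lem:semi}(c) and reversibility show that, for $r\in\{0,s\}$,
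\begin{equation}\label{eq:cov}
|\E[\mathcal N\,D\cdot U_r]|\le C\sqrt h\,(\E\mathcal N^2)^{1/2}\|U\|\qquad\text{whenever }\E[\mathcal N\mid Y_r]=0.
\end{equation}
Replacing $U_s$ by $U_0$ in $\Xi(v)$ costs $Ch\Gamma\|v\|\|\nabla U\|$, by \eqref{eq:spec} and $|D|\le\Gamma\sqrt h$. Then replacing $\mathcal Z_s$ by $1$ costs $Ch\sqrt\Gamma\|v\|\|U\|$, by \eqref{eq:girs} and \eqref{eq:cov}. Since $D$ changes sign under time reversal, what is left satisfies
\[
2\,\E[v(Y_0)D\cdot U_0]=\E[v(Y_0)D\cdot(U_0-U_s)]-\E[(v(Y_s)-v(Y_0))D\cdot U_s].
\]
The first term is at most $Ch\Gamma\|v\|\|\nabla U\|$.

For the second, write $v(Y_s)-v(Y_0)=\frac12(\mathcal N_+-\mathcal N_-)$ as in \cite{LZ}, where
\[
\mathcal N_\pm=\pm(v(Y_s)-v(Y_0))-\int_0^s\cL v(Y_r)\,dr.
\]
We have $\E[\mathcal N_+\mid Y_0]=\E[\mathcal N_-\mid Y_s]=0$ and $\E\mathcal N_\pm^2=2s\|\nabla v\|^2$. Apply \eqref{eq:cov} to $\mathcal N_-$ directly. Apply it to $\mathcal N_+$ after replacing $U_s$ by $U_0$, at a cost of $Ch\sqrt\Gamma\|\nabla v\|\|\nabla U\|$. Altogether,
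\[
|\Xi(v)|\le Ch\big(\Gamma\|v\|+\sqrt\Gamma\|\nabla v\|\big)\|U\|_1 .
\]
This extends to $v'$ by density, and Lemma~\ref{lem:split} finishes the proof.
\end{proof}

\subsection{The error over a time window}
\begin{proposition}\label{prop:window}
With $\tau=t_j-t_i$,
\[
\|v_{t_j}-S_\tau v_{t_i}\|\le C\sm\big(\ell^4h\Gamma(1+\sqrt\tau)+\ell\varpi\sqrt h\big).
\]
If the grid is graded at $t_j$, the last term can be omitted.
\end{proposition}
\begin{proof}
Let $u\in C_c^\infty$ with $\|u\|=1$. For $t\in[t_i,t_j)$ put $y=t_j-t$, $s=t-\ut$ and $u_t=S_yu$. By \eqref{eq:spec}, $[u_t]\le N(y):=y^{-1/2}+y^{-1}$. It\^o's formula gives
\[
\ip{v_{t_j}-S_\tau v_{t_i}}u=\int_{t_i}^{t_j}\E[e_t\cdot\nabla u_t(X_t)]\,dt .
\]
The integrand is at most $C\sqrt\Gamma\sm y^{-1/2}$, so the range $y\le h^2$ contributes at most $Ch\sqrt\Gamma\sm$. On the remaining range, $N$ has integral at most $C(\ell+\sqrt\tau)$. There we use \eqref{eq:Rdef} to write the integrand as $I_1+I_2+\cR_t(\nabla u_t)$, where
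\[
I_1=\ip{v_t-v_\ut}{\cB u_t},\qquad I_2=\ip{v_\ut}{\cB(1-P_s)u_t}.
\]
Call a term \emph{negligible} if it is at most $C\ell^3h\Gamma\sm N(y)$; such terms integrate to within the claimed bound. By Lemmas~\ref{lem:rem} and~\ref{lem:semi}(b), $\cR_t(\nabla u_t)$ is negligible.

\emph{The term $I_1$.} Let $t_\circ$ be the last grid time not exceeding $\ut-1/\Gamma$. For $t'\in\{t,\ut\}$, It\^o's formula and \eqref{eq:Rdef} give
\[
\ip{v_{t'}}w=\ip{v_{t_\circ}}{P_{t'-t_\circ}w}-\int_{t_\circ}^{t'}\ip{v_\ur}{\cB P_{t'-\ur}w}\,dr+\int_{t_\circ}^{t'}\cR_r(\nabla P_{t'-r}w)\,dr .
\]
This holds for $w\in C_c^\infty$, and by continuity for $w\in L^2(\pi)$. Take $w=\cB u_t$ and subtract the two identities. The first terms differ by at most $Ch\Gamma\sm\|w\|$, by Lemma~\ref{lem:semi}(a). Each remainder integral is at most
\[
C\sm\|w\|\Big(\int_0^{h^2}\sqrt{\Gamma/z}\,dz+\int_{h^2}^3\frac{\ell h\Gamma}z\,dz\Big)\le C\ell^2h\Gamma\sm\|w\|.
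\]
Up to sign, the middle terms differ by
\[
s\,\cT_s(v_\ut,u_t)+\int_{t_\circ}^\ut(\cT_{\ut-\ur+s}-\cT_{\ut-\ur})(v_\ur,u_t)\,dr .
\]
This is negligible by Lemma~\ref{lem:diff}, since $k(\ut-\ur)\le k(\ut-r)$. So $I_1$ is negligible.

\emph{The term $I_2$.} Put $z=\min\{1,y/2\}$. Substituting $u_t=P_zu_{t+z}-\int_0^zP_r\cB u_{t+r}\,dr$ gives
\[
I_2=I_3+\int_0^z(\cT_{r+s}-\cT_r)(v_\ut,u_{t+r})\,dr,\qquad I_3:=\ip{v_\ut\,p}{(\vec P_z-\vec P_{z+s})\nabla u_{t+z}}.
\]
The integral is negligible by Lemma~\ref{lem:diff}. By Lemma~\ref{lem:semi}(a),
\begin{equation}\label{eq:I3}
|I_3|\le C\|v_\ut\,p\|\min\{1,s/z\}\,y^{-1/2}.
\end{equation}
This is negligible for $y\ge2$. If the grid is graded at $t_j$, then $s^2\le h^2(y+s)$, so $s\le2h\sqrt y$ for $y\ge h^2$. In that case $I_3$ is negligible for $h^2\le y\le2$ as well, and the proof is complete.

For a general grid, let $\bar p=\E p(\cdot+\sqrt hZ)$. Then $|\bar p|\le1$ and $|p-\bar p|\le\varpi$. Gaussian integration by parts and Bessel's inequality give $|\nabla\bar p|\le\varpi/\sqrt h$. By Lemma~\ref{lem:split}, $v_\ut\,p=W+W'$ with $W=v'\bar p$ and
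\[
\|W\|_1\le C\sm(\ell\sqrt\Gamma+\varpi/\sqrt h),\qquad\|W'\|\le C\sm(\varpi+h\sqrt\Gamma).
\]
As in \eqref{eq:I3}, the contribution of $W'$ integrates to at most $C\sqrt h\|W'\|$ over $y\le2$. One integration by parts gives $|\ip W{\partial_r\vec P_rU}|\le Cr^{-1/2}\|W\|_1\|U\|$. So the contribution of $W$ is at most $Ch\|W\|_1/y$, which integrates to $C\ell h\|W\|_1$.
\end{proof}

\subsection{Iterating the window bound}
\begin{proof}[Proof of Theorem~\ref{thm:core}]
The norm $\|v_0\|$ may be exponentially large. We reduce it in two stages before applying Proposition~\ref{prop:window} at the final time. Throughout, $v$ is evaluated at grid times only.

\emph{Part 1.} Let $\tau=t'-t\in[\sT,2\sT]$. By hypercontractivity \cite[Theorem~5.2.3]{BGL}, $S_\tau$ is a contraction from $L^{4/3}(\pi)$ to $L^{8/3}(\pi)$. For $u\ge0$, H\"older's inequality and \eqref{eq:girs} with $q=3$ give
\[
\ip{v_{t'}}u\le e^{9\Gamma\sT}\ip{v_t}{(S_\tau u^{3/2})^{2/3}}\le e^{9\Gamma\sT}\|v_t\|_{L^{4/3}(\pi)}\|u\|\le e^{9\Gamma\sT}\|v_t\|^{1/2}\|u\|.
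\]
Also $\|v_t\|\le e^{C\Gamma\sT}\|v_0\|$ for $t\le2\sT$, by \eqref{eq:girs}. Iterating, we get $\log\|v_t\|\le A_0:=C\Gamma\sT$ for all $t\ge t_*:=C\sT\log(2+\log\|v_0\|)$.

\emph{Part 2.} For a probability density $v$ relative to $\pi$, Jensen's inequality gives $\mathrm{Ent}_\pi(v^2)\ge\|v\|^2\log\|v\|^2$. With $\mathrm{LSI}(\sT)$ this yields, as in \cite{VW},
\[
\log\|S_\tau v\|\le e^{-\tau/\sT}\log\|v\|.
\]
We claim that, for a small universal $c_1$ and all $t\ge t_*$,
\[
\log\|v_t\|\le\lambda(t):=8+A_0e^{-c_1(t-t_*-6\sT)/\sT}.
\]
By Part~1 this holds up to time $t_*+6\sT$. Let $t_j$ be a later time, assume the claim before $t_j$, and put $\lambda=\lambda(t_j)\le C\Gamma\sT$. Let $t_i$ be the last grid time not exceeding $t_j-8\sT/\lambda$. The interval $[t_i-4/\Gamma,t_j]$ has length at most $\min\{6\sT,C\sT/\lambda\}$. On it, $\lambda(\cdot)\le\lambda e^{Cc_1/\lambda}\le\lambda+1$. Since $e^{-8/\lambda}(\lambda+1)\le\lambda-3$, Proposition~\ref{prop:window} gives
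\[
\|v_{t_j}\|\le e^{\lambda-3}+C(\delta+\ell\sqrt h)e^{\lambda+1}\le e^\lambda,
\]
where we used $h\le\delta\le c$. This proves the claim. As $\Gamma\sT\le h^{-2}$, it follows that $\|v_t\|\le e^9$ for $t\ge t_*+C\sT\ell$.

\emph{Part 3.} Apply Proposition~\ref{prop:window} with $j=N$ and $\tau\in[\sT\ell,2\sT\ell]$. Now $\sm\le e^9$, and the Poincar\'e inequality gives $\|S_\tau v_{t_i}-1\|\le e^{9-\ell}\le Ch$.
\end{proof}

\subsection{Return to the LMC iterates}\label{sec:transfer}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants in this proof do not depend on $A$, which is chosen last. Take $V,K,g$ and $T=CR^\vartheta\ge1$ from Proposition~\ref{prop:loc}, and put $n=R^\alpha\ge Ad$.

\emph{The good event.} Interpolate LMC by a Brownian motion. Let $\mathcal G$ be the event that all $|x_k|<R$, and that within each step the Brownian motion stays within $\sqrt{\eta n}$ of its starting value. By Doob's inequality, the latter fails in a given step with probability at most $2^{d/2}e^{-n/4}$. With Proposition~\ref{prop:mom} this gives, for large $A$,
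\begin{equation}\label{eq:q}
q:=\mathbb P(\mathcal G^c)\le CNe^{-cR},\qquad\nu_*(\Ball_R^c)\le e^{-cR}.
\end{equation}
On $\mathcal G$, the interpolation moves by at most $C_1\sqrt{\eta n}$ within each step, because $R^\zeta\le\sqrt n$.

\emph{The clipped process.} Multiply space by $g$ and time by $g^2$. We are then in the normalized setting, with
\[
h=g^2\eta,\qquad\sT=g^2T,\qquad\Gamma=1+C_1K\sqrt n/g^2 .
\]
On $\mathcal G$, LMC solves \eqref{eq:clip} with the projection inactive. By Proposition~\ref{prop:loc}, $h\Gamma\sqrt\sT\le C\eta R^{\alpha\omega+\vartheta/2}$. So $\delta/\sqrt\epsilon$ is as small as we wish once $c$ in \eqref{eq:param} is small. The grid is graded at $t_N$, since $h_k=h(N-k)/N$, $t_N-t_k\ge h(N-k)^2/(2N)$ and $Nh\ge2$.

Start \eqref{eq:clip} from $\rho_0$ conditioned on $\Ball_R$. We bound $\|v_0\|$ in the original coordinates. Since $\nu_*(\Ball_R)\ge1/2$, we have $\min_{\Ball_R}f\le1+d\log(2R)$. Gradient growth then gives $f(x)\le C(R^3+|x|^2)$, and the oscillation of $f$ on $\Ball_{3R}$ is at most $CR^2$. Both constructions of $V$ satisfy $V\ge\min\{f,\ w+\min_{\Ball_{3R}}f\}$, and $\int e^{-w}\le(CR)^d$. Hence $\pi\ge e^{-CR^3}$ on $\Ball_R$, and $\log\|v_0\|\le CR^3$.

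Since $t_N\ge Nh/2$, Theorem~\ref{thm:core} applies when $C$ in \eqref{eq:param} is large. The final law $\tilde\rho$ of the clipped process therefore satisfies $\int\tilde\rho^2/\pi\le1+\epsilon/2$.

\emph{Removing the clipping.} Write $\rho_N=(1-q)\rho'+q\rho''$ according to whether $\mathcal G$ occurs. Then $(1-q)\rho'\le\tilde\rho$. Moreover $\rho'$ is supported in $\Ball_R$, where $\nu_*\ge\nu_*(\Ball_R)\pi$. Thus
\[
\KL{\rho'}{\nu_*}\le\log\int\frac{\rho'^2}{\nu_*}\le\frac\epsilon2+\log\frac1{(1-q)^2\nu_*(\Ball_R)}.
\]
The last step has size $\eta/N$, so $q\rho''\le\rho_N\le(N/\eta)^{d/2}$. Hence
\[
q\,\KL{\rho''}{\nu_*}\le q\log\frac1q+\frac{qd}2\log\frac N\eta+\E[f(x_N);\mathcal G^c],
\]
and the last term is at most $CR^3\sqrt q$ by Proposition~\ref{prop:mom}. By convexity and \eqref{eq:q},
\[
\KL{\rho_N}{\nu_*}\le\epsilon/2+(R/\epsilon)^Ce^{-cR}.
\]
This is at most $\epsilon$ when $A$ is large.
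\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Repeat the proof with $\omega=\omega_\beta$ and a constant step, keeping the last term in Theorem~\ref{thm:core}. Since $\phi=f-F_0$,
\[
h\varpi^2\le2L^2d^\beta\eta^{1+\beta}+2K^2d\eta^2 .
\]
The second term is at most $C(h\Gamma)^2$. It therefore suffices to replace $\eta$ in \eqref{eq:param} by its minimum with $c\big(\epsilon d^{-\beta}\log^{-2}(R/\epsilon)\big)^{1/(1+\beta)}$, and to define $N$ by the same formula.

For $k>N$, start the argument at $\rho_{k-N}$. This law has the required exponential moment by Proposition~\ref{prop:mom}. Its density is at most $\eta^{-d/2}$, so we still have $\log(2+\log\|v_0\|)\le C\log(R/\epsilon)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}
\subsection{The exponent of the dimension}
A very fine oscillation of $f$ hardly changes the target, but it acts on LMC as extra noise. We modulate this noise out of phase with a periodic potential, which produces a steady current.

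\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We may assume $N\le d^2$. In this proof $\|\cdot\|$ is the $L^2$ norm of a random variable, and $o(1)$ refers to $d\to\infty$.

\emph{Part 1: the potentials.} Put $R=d^{1/\alpha}$ and $T=R^{2-\alpha}$, so that $R^2=Td$. Define $\psi$ by $\psi'(0)=0$ and
\[
\psi''(r)=c_d(1+r)^{\alpha-2}\ \text{ on }[0,R/2),\qquad\psi''=1/T\ \text{ on }[R/2,2R],\qquad\psi''(r)=r^{\alpha-2}\ \text{ beyond}.
\]
Here $c_d\asymp1$ is chosen so that $\psi'(r)=r/T$ on $[R/2,2R]$. Both Hessian eigenvalues $\psi''(r)$ and $\psi'(r)/r$ of $\psi(|x|)$ are of order $(1+r)^{\alpha-2}$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[1/2,2]$ and supported in $[1/4,3]$. With $x^{(1)}$ the first coordinate and $G=c_*R^{\alpha-1}$, set
\[
f(x)=\psi(|x|)+\chi(|x|/R)\,\phi(Gx^{(1)})+\mathrm{const},\qquad\phi(y)=a_2\cos y-\frac{a_1}n(2-\sin y)\sin(ny).
\]
The family consists of all integers $n\ge200$ and the three pairs
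\[
(a_1,a_2)\in\{(0,0),\ (60,0),\ (\Lambda^{-3},\Lambda^{-3})\},\qquad\Lambda=40\log d .
\]
We have $|\phi|\le1$ and $|\phi'|\le200$. So Assumptions~\ref{as:conv} and~\ref{as:diss} hold uniformly if $c_*=c_*(\alpha)$ is small. Let $\rho_0$ be Gaussian with mean $(10\sqrt T,0,\dots,0)$ and covariance $TI_d$.

\emph{Part 2: reduction to one dimension.} Consider LMC for $|x|^2/(2T)+\phi(Gx^{(1)})$. Each iterate is a centered Gaussian vector with coordinate variance in $[T,4T/3]$, plus a displacement of length at most $10\sqrt T+200c_*R$. So, except with probability $e^{-cd}$, this chain stays in the shell $\mathcal S=\{R/2<|x|<2R\}$ and agrees with LMC for $f$.

On $\mathcal S$ we have $\nu_*\le2e^2\,\mathcal N(0,TI_d)$. If $\KL{\rho_N}{\nu_*}\le1$, the variational formula for the KL-divergence gives
\[
\E\big[(x_N^{(1)})^2;\,x_N\in\mathcal S\big]\le4T\big(1+\log(1+2\sqrt2e^2)\big)\le17T.
\]
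Put $y_k=Gx_k^{(1)}$ for the auxiliary chain, $h_k=G^2\eta_k$, $t_k=\sum_{j<k}h_j$ and $\sT=G^2T=c_*^2d$. Then $h_k\le\sT/2$. Since $\E y_N^4$ is polynomial in $d$, we get, for large $d$,
\begin{equation}\label{eq:second}
\|y_N\|\le5\sqrt\sT .
\end{equation}

Now let $n\to\infty$ with $d$ fixed. Up to an error vanishing in $L^1$, the joint density of $y=(y_0,\dots,y_N)$ has the form $\Psi(y,ny)$. Here $\Psi$ is continuous, periodic in each coordinate of its second argument, and dominated by an integrable function of $y$. It therefore converges weakly to its average over the phases. So \eqref{eq:second} also holds for the chain
\begin{equation}\label{eq:noisy}
y_{k+1}=(1-h_k/\sT)y_k+h_k\big(a_2\sin y_k+a_1(2-\sin y_k)\cos\Theta_k\big)+\sqrt{2h_k}Z_k,
\end{equation}
where the $\Theta_k$ are independent uniform angles. Put $w_k=\prod_{j=k}^{N-1}(1-h_j/\sT)$, $c_k=h_kw_{k+1}=\sT(w_{k+1}-w_k)$ and $S^2=\sum_kc_k^2$. Then
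\begin{equation}\label{eq:rep}
w_ky_k=w_ky_k^0+a_1\sum_{j<k}c_j(2-\sin y_j)\cos\Theta_j+a_2\sum_{j<k}c_j\sin y_j,
\end{equation}
where $y^0$ is the chain with $a_1=a_2=0$, which satisfies $\|y_k^0\|\le C\sqrt\sT$.

\emph{Part 3: much time is spent in short steps.} For the pair $(0,0)$, \eqref{eq:second} gives $w_0\le1/2$, so $\sum_kc_k\ge\sT/2$. For $(60,0)$ the terms in \eqref{eq:rep} are orthogonal, so \eqref{eq:second} gives $S^2\le\sT/64$. Let
\[
J=\{j:\ w_{j+1}\ge1/8,\ h_j\le1,\ t_N-t_{j+1}\ge1\}.
\]
The indices with $w_{j+1}<1/8$ carry at most $\sT/8$ of $\sum_kc_k$. The other indices with $h_j>1$ carry at most $8S^2\le\sT/8$. Hence $\sum_{j\in J}h_j\ge\sT/4-2$, and
\begin{equation}\label{eq:J}
\sum_{j\in J}h_j^2\ge c\sT^2/N .
\end{equation}

\emph{Part 4: the current.} From now on $a_1=a_2=\Lambda^{-3}$. Let $\bar y_k$ be the chain on $\R/2\pi\mathbb Z$ obtained by deleting the term $-h_ky_k/\sT$ from \eqref{eq:noisy}, started from the uniform law. Put $\sigma_k=\E\sin\bar y_k$. Let $Q_j$ be its transition operators, $Q_j^0$ the same with $a_1=0$, and $H_j$ the same with $a_1=a_2=0$. Write $\mathbf e_m(y)=e^{imy}$.

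For $m\ne0$, the Fourier coefficients of $Q_j\mathbf e_m$ have absolute sum at most $e^{-h_jm^2+4a_1|m|h_j}\le e^{-h_j/2}$. Hence
\begin{equation}\label{eq:forget}
|\E[\sin\bar y_k\mid\bar y_j]-\sigma_k|\le2e^{-(t_k-t_j)/2}.
\end{equation}
For $1\le|m|\le3$ we have $|\E\mathbf e_m(\bar y_{j+1})|\le e^{-h_j}(|\E\mathbf e_m(\bar y_j)|+12a_1h_j)$. By induction, $|\E\mathbf e_m(\bar y_j)|\le12a_1$ for all $j$.

The operators $Q_j^0$ preserve odd functions, so telescoping gives
\begin{equation}\label{eq:tel}
\sigma_k=\sum_{j<k}\E\big[\big((Q_j-Q_j^0)Q^0_{j+1}\cdots Q^0_{k-1}\sin\big)(\bar y_j)\big].
\end{equation}
Fix $j<k$, and put $\tau=t_k-t_j$ and $W=H_jQ^0_{j+1}\cdots Q^0_{k-1}\sin$. In the Fourier basis, $Q_l^0-H_l$ is dominated entrywise by $\bar Q_l-H_l$, where
\[
\bar Q_l\mathbf e_m=e^{-h_lm^2+a_2|m|h_l\cos y}\,\mathbf e_m .
\]
In the seminorm $\sum_mm^2|\hat u(m)|$, and with $z=a_2|m|h_l$, this function has size $e^{-h_lm^2+z}(m^2+z)\le m^2e^{-(1-2a_2)h_l}$. The domination passes to products, so
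\[
\sup|W''+e^{-\tau}\sin|\le e^{-\tau}(e^{2a_2\tau}-1).
\]

Expand the $j$-th term of \eqref{eq:tel} to second order in the centered noise $h_ja_1(2-\sin\bar y_j)\cos\Theta_j$. If $\tau\le\Lambda$, then $W''$ is evaluated within $o(1)$ of $\bar y_j$, and the term equals
\[
\tfrac14a_1^2h_j^2e^{-\tau}\big(-\E[(2-\sin\bar y_j)^2\sin\bar y_j]+o(1)\big)=\big(\tfrac12+o(1)\big)a_1^2h_j^2e^{-\tau}.
\]
If $\tau>\Lambda$, its absolute value is at most $Ch_j^2e^{-\tau/2}\le Ce^{-\Lambda/4}$. Therefore
\[
\sigma_k\ge\tfrac14a_1^2\sum_{j<k:\ t_k-t_j\le2}h_j^2e^{-2}-Cd^{-8}.
\]
Put $\mathcal D=\sum_kc_k\sigma_k$. All partial sums of this series lie in $[-1,\mathcal D+1]$. For $j\in J$, the indices $k>j$ with $t_k<t_{j+1}+1$ have $\sum c_k\ge1/8$. So \eqref{eq:J} gives
\begin{equation}\label{eq:D}
\mathcal D+1\ge ca_1^2\sT^2/N .
\end{equation}

\emph{Part 5: the current displaces the last iterate.} Let $\mathcal M=\max_k\|w_ky_k\|$. We claim that, for every $k$,
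\begin{equation}\label{eq:fluct}
\Big\|\sum_{j<k}c_j(\sin y_j-\sigma_j)\Big\|\le C\big(\sqrt{\Lambda\sT}+\Lambda^2\mathcal M\big).
\end{equation}
The indices with $t_j<\Lambda$ have total weight $\sum c_j\le\Lambda+S$. Those with $t_N-t_{j+1}>\Lambda\sT$ have total weight at most $\sT e^{-\Lambda}$. We may discard both groups, and the remaining indices satisfy $\sum h_j\le2\Lambda\sT$.

For a remaining $j$, let $i$ be the last index with $t_i\le t_j-\Lambda$, and put $s_j=\E[\sin y_j\mid y_0,\dots,y_i]$. The variable $\sin y_j-s_j$ is orthogonal to the corresponding variables of index at most $i$, and $\sum_{i<l<j}c_l\le\Lambda$. So
\[
\Big\|\sum_jc_j(\sin y_j-s_j)\Big\|^2\le C(S^2+\Lambda\sT).
\]

Next, couple \eqref{eq:noisy} synchronously with the chain on the circle. If $h_i\le\Lambda$, start the coupling at index $i$ and use \eqref{eq:forget}. Otherwise start it at index $i+1$. In that case the conditional law of $y_{i+1}$ modulo $2\pi$ and the law of $\bar y_{i+1}$ are both within $Ce^{-\Lambda}$ of uniform in total variation. In either case the coupling runs for time at most $2\Lambda$, and the common drift is $2\Lambda^{-3}$-Lipschitz. Hence
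\[
\|s_j-\sigma_j\|\le Ce^{-\Lambda/2}+\frac2\sT\sum_{l<j:\ t_l\ge t_j-2\Lambda}h_l\|y_l\|.
\]
For these $l$ we have $w_{j+1}\le Cw_l$. So $c_j\|s_j-\sigma_j\|\le Cc_je^{-\Lambda/2}+Ch_j\Lambda\mathcal M/\sT$, and summing proves \eqref{eq:fluct}.

By \eqref{eq:rep}, \eqref{eq:fluct} and $S\le\sqrt\sT$,
\[
\Big\|w_ky_k-a_2\sum_{j<k}c_j\sigma_j\Big\|\le C\sqrt\sT+C\mathcal M/\Lambda .
\]
Maximizing over $k$ gives $\mathcal M\le C\sqrt\sT+2a_2|\mathcal D|$. Taking $k=N$ and using \eqref{eq:second} then gives $a_2|\mathcal D|\le C\sqrt\sT$. Comparing with \eqref{eq:D}, we conclude that $N\ge c\sT^{3/2}\Lambda^{-9}$.
\end{proof}

\subsection{The exponents of the accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Here $0<f''\le2$, and $f''$ is non-increasing on $[0,\infty)$. Put $\Phi_s(x)=x-sf'(x)$ and $w_k=\prod_{j=k}^{N-1}(1-2\eta_j)$. Let $u_N=x^2$ and $u_k=(e^{\eta_k\Delta}u_{k+1})\circ\Phi_{\eta_k}$.

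We show by backward induction that $u_k$ is even and $u_k''\ge2w_k^2$. With $W=e^{\eta_k\Delta}u_{k+1}$ and $\Phi=\Phi_{\eta_k}$, we have $u_k''=W''(\Phi)\Phi'^2+W'(\Phi)\Phi''$. Here $\Phi'\ge1-2\eta_k\ge0$, and both factors of the last term are non-negative for $x\ge0$. This completes the induction.

Integration by parts gives
\[
\frac d{ds}\int(e^{s\Delta}u_{k+1})(\Phi_s)\,d\nu_*=s\int f''\,(e^{s\Delta}u_{k+1}'')(\Phi_s)\,d\nu_*\ge csw_{k+1}^2 .
\]
Also $\int u_0\,(\rho_0-\nu_*)\ge w_0^2$. Summing,
\[
\E x_N^2-\int x^2d\nu_*\ge w_0^2+c\sum_k\eta_k^2w_{k+1}^2\ge\frac c{N+1}.
\]
The last step is Cauchy--Schwarz applied to $w_0+\sum_k2\eta_kw_{k+1}=1$. We conclude by \eqref{eq:hell} and Proposition~\ref{prop:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Choose $\lambda$ with $\lambda^{-1-\beta}=8\sqrt\epsilon$, and let $f=f_\alpha+\lambda^{-1-\beta}\cos(\lambda x)+\mathrm{const}$. The hypotheses hold uniformly for small $\epsilon$. Since $e^{-f_\alpha}$ is a Schwartz function, $\int\cos(\lambda x)\,d\nu_*=-(4+o(1))\sqrt\epsilon$.

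The last Gaussian increment gives $|\E\cos(\lambda x_N)|\le e^{-\eta\lambda^2}$. By Pinsker's inequality, accuracy $\epsilon$ forces $e^{-\eta\lambda^2}\ge\sqrt\epsilon$, so $\eta\le C\epsilon^{1/(1+\beta)}\log(1/\epsilon)$. By \eqref{eq:hell}, it also forces $\E x_0^2-\E x_N^2=1+o(1)$. By Proposition~\ref{prop:mom}, one step changes the second moment by at most $C\eta$. Hence $N\eta\ge c$.
\end{proof}

\section{Conclusion}
For the potentials of \cite{EH}, smoothness affects the exponent of $1/\epsilon$ only through the choice of a constant step. With linear decay the exponent is $1/2$ for every locally Lipschitz potential in the class, and this is optimal. For tails of order $|x|^\alpha$ with $\alpha>1$ and no smoothness, the exponent $3/2$ of the dimension is optimal as well.

Some questions remain. The two lower bounds are proved separately, and we have not proved a joint bound of order $d^{3/2}\epsilon^{-1/2}$. Under Assumption~\ref{as:smooth}, we know that our exponent of $d$ is optimal only for quadratic growth. We have not optimized the logarithmic factors.

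{\small
\begin{thebibliography}{99}
\bibitem{AT} L.~Ambrosio and D.~Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. \emph{Anal. PDE} 7, 2014.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BJ} O.~Bencheikh and B.~Jourdain. Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.
\bibitem{But} M.~B\"uttiker. Transport as a consequence of state-dependent diffusion. \emph{Z. Phys. B} 68, 1987.
\bibitem{CELSZ} S.~Chewi, M.~A.~Erdogdu, M.~Li, R.~Shen and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. arXiv:2112.12662.
\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
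\bibitem{DM} A.~Durmus and \'E.~Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{EH} M.~A.~Erdogdu and R.~Hosseinzadeh. On the convergence of Langevin Monte Carlo: the interplay between tail growth and smoothness. arXiv:2005.13097.
\bibitem{FYC} J.~Fan, B.~Yuan and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem{Hol} T.~Holland. A note on the weak rate of convergence for the Euler--Maruyama scheme with H\"older drift. arXiv:2206.12830.
\bibitem{Ilm} T.~Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.} 54, 1993.
\bibitem{JLMS} T.~Johnston, I.~Lytras, N.~Makras and S.~Sabanis. The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
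\bibitem{KK} B.~Kirchheim and J.~Kristensen. Differentiability of convex envelopes. \emph{C. R. Acad. Sci. Paris} 333, 2001.
\bibitem{Lan} R.~Landauer. Motion out of noisy states. \emph{J. Stat. Phys.} 53, 1988.
\bibitem{Leh} J.~Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.
\bibitem{LWX} X.~Li, F.-Y.~Wang and L.~Xu. Unadjusted Langevin algorithms for SDEs with H\"older drift. arXiv:2310.00232.
\bibitem{LZ} T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{MFWB} W.~Mou, N.~Flammarion, M.~Wainwright and P.~Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. \emph{Bernoulli} 28, 2022.
\bibitem{NDC} D.~Nguyen, X.~Dang and Y.~Chen. Unadjusted Langevin algorithm for non-convex weakly smooth potentials. arXiv:2101.06369.
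\bibitem{PP} G.~Pag\`es and F.~Panloup. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. arXiv:2012.14310.
\bibitem{PW} F.~Pedrotti and P.~A.~Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{TV} G.~Toscani and C.~Villani. On the trend to equilibrium for some dissipative systems with slowly increasing a priori bounds. \emph{J. Stat. Phys.} 98, 2000.
\bibitem{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{XZ} Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
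\end{thebibliography}}

\appendix
\section{Useful Lemmas}
The first lemma is a form of Ilmanen's insertion lemma \cite{Ilm}, proved with convex envelopes as in \cite{KK}. The second is classical.

\begin{lemma}\label{lem:insert}
Under Assumption~\ref{as:smooth}, for each $r\ge1$ there is a function $F_0$ such that $\nabla F_0$ is $4Lr^{\beta-1}$-Lipschitz and $f-F_0$ is $10Lr^\beta$-Lipschitz.
\end{lemma}
\begin{proof}
Put $K_0=4Lr^{\beta-1}$ and $q(y)=K_0|y|^2/2$. At a point $x$ of differentiability, let $l_x$ be the affine tangent function of $f$. Then
\[
|f(y)-l_x(y)|\le L|y-x|+L|y-x|^{1+\beta}\le E_x(y):=\tfrac{K_0}2(r^2+|y-x|^2).
\]
Let $f_-=\sup_x(l_x-E_x)$ and $f_+=\inf_x(l_x+E_x)$. Then $f_-\le f\le f_+$, and both functions are within $K_0r^2/2$ of $f$. Moreover $f_-+q$ is convex and $f_+-q$ is concave.

Let $F_0+q$ be the convex envelope of $f_++q$, so that $f_-\le F_0\le f_+$. The second differences of $f_++q$ with increment $z$ are at most $2K_0|z|^2$. Translating all points of a convex combination by $\pm z$ shows that the envelope has the same property. Hence $\nabla F_0$ is $K_0$-Lipschitz. Comparing the first-order expansions of $f$ and $F_0$ at distance $r$ gives $r|\nabla f-\nabla F_0|\le\frac52K_0r^2$.
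\end{proof}

\begin{lemma}\label{lem:analytic}
Let $\Psi$ be analytic on the disc $|z-r|\le r/2$. Suppose that $|\Psi|\le M_1$ on the disc, and that $|\Psi|\le M_0\le M_1$ on its real diameter. Then $|\Psi'(r)|\le CM_0(1+\log(M_1/M_0))/r$.
\end{lemma}
\begin{proof}
Let $n=1+\lceil\log_2(M_1/M_0)\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $n$ at $r$ is within $2^{-n}M_1\le M_0$ of $\Psi$ on $[3r/4,5r/4]$. It is therefore bounded by $2M_0$ there. Bernstein's inequality bounds its derivative at $r$ by $8nM_0/r$.
\end{proof}

\end{document}
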